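\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\spat}{\mathrm{sp}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hh}{\widehat h_n}
\newcommand{\thn}{\widehat\theta_n}

\begin{document}

\title[A Short Proof of MLE Asymptotics for RBF Gaussian Processes]{A Short Proof of the Sharp Asymptotics of Maximum Likelihood Estimation for Gaussian Processes with an RBF Kernel}
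\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian process with a radial basis function (RBF) kernel, observed with noise, is usually fitted by maximizing the likelihood over its variance, lengthscale, and nugget. Qaqish, Banerjee, and Li recently found the fixed-domain behavior of this estimator: the order of the Fisher information, the three convergence rates, joint asymptotic normality, exponential tail bounds, and convergence of moments. Their proof recovers a growing number of Taylor coefficients of the field by polynomial regression, and controls the likelihood ratio by chaining. We give a short, self-contained proof of the whole theorem, under the same assumptions, that needs neither step. Jensen's inequality bounds the affinity of two Gaussian laws by a function of the ratio of their determinants. Applied to local averages of the data on two coarse grids, this reduces the separation of the variance and lengthscale to a Vandermonde determinant. Sobolev's inequality then gives both the tail bounds and the linear expansion of the estimator. Minimax optimality follows in a few more lines.
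\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Gaussian processes (GPs) serve as models for unknown functions in machine learning \citep{rw} and in spatial statistics \citep{stein}. A common default for the covariance is the radial basis function (RBF) kernel
\begin{equation}\label{eq:kernel}
 K_{s,l}(x,x')=s\exp\Bigl(-\frac{\norm{x-x'}^2}{2l^2}\Bigr),\qquad x,x'\in\R^p,
\end{equation}
with spatial variance $s$ and lengthscale $l$. Measurement error adds a third parameter, the nugget variance $t$. The three are normally estimated together by the maximum likelihood estimator (MLE).

When the $n$ observation locations stay in a bounded domain, the data are strongly dependent and classical likelihood theory does not apply. The behavior of the MLE in this regime was settled by \citet{qbl}. Under a weak coverage condition on the locations, they proved that the MLE of $(s,l,t)$ is asymptotically normal, with errors of the minimax orders
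\[
 b_n^{-p/2},\qquad b_n^{-(p+2)/2},\qquad n^{-1/2},\qquad\text{where } b_n=\frac{\log n}{\log\log n}.
\]
They also obtained exponential tail bounds and convergence of all moments. The proof of their main theorem uses fifteen auxiliary results and takes about twenty-five pages. Its central step shows that distinct parameters give well separated laws, by estimating the Taylor coefficients of the field up to a degree of order $b_n$.

In this paper, we prove the same theorem by a more direct route. The main observation is that \emph{three determinants suffice to separate the three parameters}. One is the determinant of the covariance matrix of the data, which detects the nugget. The other two belong to local averages of the data on two regular grids with about $b_n^p$ nodes. They are Vandermonde determinants up to explicit factors and a negligible error, and they detect two different linear combinations of $\log s$ and $\log l$. The remaining steps also become shorter. The Fourier representation of the kernel gives the derivative bounds, and one Sobolev inequality replaces both the chaining argument and the analysis of third derivatives. No result of \citet{qbl} is assumed.

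Section~\ref{sec:back} describes the model and earlier work. Section~\ref{sec:theory} states the results and explains the argument, and Section~\ref{sec:disc} comments on its scope. The appendices contain the complete proofs.

\section{Background and related work}\label{sec:back}

\subsection{Background}

Let $\mathcal X\subset\R^p$ be a fixed bounded set, and let $F$ be a centered GP with kernel \eqref{eq:kernel}. The data are $Y_i=F(x_i)+\varepsilon_i$ for $1\le i\le n$. The locations $x_i\in\mathcal X$ are deterministic; they may depend on $n$ and need not be distinct. The errors are independent $N(0,t)$ variables, independent of $F$. With $\theta=(s,l,t)$, this means that
\[
 Y\sim N_n(0,\Sigma(\theta)),\qquad \Sigma(\theta)=sR(l)+tI_n,\qquad R(l)=\bigl[K_{1,l}(x_i,x_j)\bigr]_{i,j\le n}.
\]
Fixed-domain asymptotics refers to the limit $n\to\infty$ with $\mathcal X$ unchanged.

\subsection{Related work on RBF parameter inference}

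The closest work is \citet{qbl}, which contains both theorems below and the only earlier proof known to us. We keep its overall plan: bound the affinity through linear statistics of the data, localize the MLE, and then expand the likelihood. Several intermediate ideas also come from there. These are the effective rank $O(b_n^p)$, the form of the bounds on whitened covariance derivatives, the shape of the affinity bound, and its use to bound the information from below. What differs is how these estimates are proved and how they are turned into statements about the MLE.

\citet{lohlam} found the likelihood of a noiseless RBF field on a regular lattice in closed form, and proved consistency of sieve MLEs. The lattice determinant \eqref{eq:det}, which we rederive, is known from their work. Our point is that a very coarse lattice already controls the noisy problem on an irregular design. Determinants of RBF matrices are also the main tool of \citet{pk}, who bound lengthscale estimators from below in one dimension. Like \citet{xustein}, they treat noiseless values of a deterministic function. The general theory of \citet{castruccio} allows noise and irregular designs, but it excludes spectral densities that decay faster than every power, and hence the RBF kernel.

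The general tools that we use are not new. Deducing tail bounds for the MLE from the affinity is the method of \citet{ih}. Sobolev's inequality is a familiar way to bound suprema of likelihood fields \citep[e.g.,][]{yoshida}, and exponential bounds for a likelihood ratio weighted by a function of the distance to the truth appear in \citet{gs}. Suppressing noise by local averages is known as pre-averaging \citep{jacod}. The estimate of an inverse Vandermonde matrix through Lagrange polynomials is classical \citep{gautschi}.

\section{Theory}\label{sec:theory}

\subsection{Problem setup, assumptions, and notation}

Up to a constant, the log likelihood is
\[
 \ell_n(\theta)=-\tfrac12\log\det\Sigma(\theta)-\tfrac12Y^\top\Sigma(\theta)^{-1}Y.
\]
Let $\thn=(\widehat s_n,\widehat l_n,\widehat t_n)$ be any measurable maximizer of $\ell_n$ over $\Theta$, and let $\theta_0=(s_0,l_0,t_0)$ be the true value. The assumptions are those of \citet{qbl}.

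\begin{assumption}[Parameter set]\label{ass:par}
$\Theta=[s_-,s_+]\times[l_-,l_+]\times[t_-,t_+]$ is a compact box in $(0,\infty)^3$, and $\theta_0$ lies in its interior.
\end{assumption}

\begin{assumption}[Polynomial coverage]\label{ass:cov}
For some nondegenerate closed cube $Q\subset\mathcal X$, some $C_Q,\kappa>0$, and all large $n$, every point of $Q$ is within distance $C_Qn^{-\kappa}$ of one of $x_1,\dots,x_n$.
\end{assumption}

The Fisher information $\mathcal I_n(\theta)$ has entries $\frac12\tr(\Sigma^{-1}\partial_{\theta_i}\Sigma\,\Sigma^{-1}\partial_{\theta_j}\Sigma)$, for $i,j\in\{s,l,t\}$. Put
\[
 \epsilon_n=b_n^{-p/2},\qquad D_n=\diag(b_n^{p/2},b_n^{p/2+1},\sqrt n),
\]
and define the normalized information, score, and estimation error by
\[
 J_n=D_n^{-1}\mathcal I_n(\theta_0)D_n^{-1},\qquad \Delta_n=D_n^{-1}\nabla\ell_n(\theta_0),\qquad \hh=D_n(\thn-\theta_0).
\]
We split $h\in\R^3$ as $(h_\spat,h_t)$, where $h_\spat=(h_s,h_l)$.

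The Euclidean, operator, and Frobenius norms are $\norm\cdot$, $\norm\cdot_\op$, and $\norm\cdot_\Fr$. For symmetric matrices, $\pm A\preceq B$ means that $B-A$ and $B+A$ are positive semidefinite. The positive constants $c,C$ vary from line to line and depend only on $p,\mathcal X,\Theta,Q,C_Q,\kappa$; a subscript indicates further dependence.

\subsection{MLE asymptotics}

\begin{theorem}[{\citealp[Theorem 3.1]{qbl}}]\label{thm:main}
Let Assumptions~\ref{ass:par} and~\ref{ass:cov} hold. Let $Z\sim N_3(0,I_3)$, and let $M_n$ be arbitrary $3\times3$ matrices satisfying $M_n^\top M_n=\mathcal I_n(\theta_0)$. Then the following hold under $\theta_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=3pt]
\item \textbf{Fisher information.} For large $n$ we have $cI_3\preceq J_n\preceq CI_3$, and so $cI_2\preceq J_{n,\spat}\preceq CI_2$ for the $(s,l)$ block. Furthermore,
\begin{equation}\label{eq:block}
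 J_n=\begin{pmatrix}J_{n,\spat}&0\\0&(2t_0^2)^{-1}\end{pmatrix}+o(1).
\end{equation}
\item \textbf{Consistency and convergence rates.} We have $\hh=J_n^{-1}\Delta_n+O_\PP(\epsilon_n)$, and
\[
 \widehat s_n-s_0=O_\PP(b_n^{-p/2}),\qquad \widehat l_n-l_0=O_\PP(b_n^{-(p+2)/2}),\qquad \widehat t_n-t_0=O_\PP(n^{-1/2}).
\]
\item \textbf{Asymptotic normality.} $M_n(\thn-\theta_0)\Rightarrow Z$ and $\sqrt n(\widehat t_n-t_0)\Rightarrow N(0,2t_0^2)$.
\item \textbf{Exponential tail bounds.} For some $n_0$, all $n\ge n_0$, and all $H\ge0$,
\[
 \PP\{\norm{\widehat h_{n,\spat}}\ge H\}\le Ce^{-c\min(H^2,\,b_n^{p/2}H)},\qquad
 \PP\{|\widehat h_{n,t}|\ge H\}\le Ce^{-cH^2}.
\]
\item \textbf{Moment convergence.} Each $\lambda>0$ has an $n_\lambda$ with $\sup_{n\ge n_\lambda}\E e^{\lambda\norm{\hh}}<\infty$. If $f:\R^3\to\R$ is continuous and $f(x)e^{-\lambda\norm x}$ is bounded for some $\lambda$, then
\[
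 \E f(\hh)-\E f(J_n^{-1/2}Z)\to0,\qquad \E f\bigl(M_n(\thn-\theta_0)\bigr)\to\E f(Z).
\]
This covers all polynomials; for example, $\E\hh\to0$ and $\E\hh\hh^\top-J_n^{-1}\to0$.
\end{enumerate}
\end{theorem}

The original statement has the remainder $o_\PP(1)$ in (ii). The proof below gives $O_\PP(\epsilon_n)$ at no extra cost.

\begin{remark}[Uniformity in $\theta_0$]\label{rem:unif}
The uniform version in \citet[Remark 3.2]{qbl} is also retained. Parts (i) and (iv) are uniform over all of $\Theta$, and the other parts are uniform over compact subsets of its interior.
\end{remark}

\subsection{Minimax optimality}

The same estimates show that no estimator has better rates.

\begin{theorem}[{\citealp[Theorem 3.3]{qbl}}]\label{thm:minimax}
Let $j\in\{s,l,t\}$ and $d_{n,j}=[D_n]_{jj}$. Under Assumption~\ref{ass:par}, there is $a>0$, independent of $\theta_0$, such that for large $n$ every estimator $\widetilde\theta_j$ satisfies
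\[
 \max_{\theta\in\{\theta_0,\ \theta_0+ae_j/d_{n,j}\}}\PP_\theta\Bigl\{|\widetilde\theta_j-\theta_j|\ge\frac a{2d_{n,j}}\Bigr\}\ge\frac14,
 \qquad \sup_{\theta\in\Theta}\E_\theta(\widetilde\theta_j-\theta_j)^2\ge c\,d_{n,j}^{-2}.
\]
Under both assumptions, $\sup_{\theta\in\Theta}\E_\theta(\widehat\theta_{n,j}-\theta_j)^2\le Cd_{n,j}^{-2}$.
\end{theorem}

\subsection{Proof outline and key ideas}\label{sec:outline}

We work in the coordinates $h=D_n(\theta-\theta_0)$, which range over the box $U_n=D_n(\Theta-\theta_0)$. Write $\Sigma_h$, $\PP_h$, and $\E_h$ for the covariance, law, and expectation at $h$, so that $h=0$ is the truth. The log likelihood ratio and the affinity are
\[
 L(h)=\ell_n(\theta_0+D_n^{-1}h)-\ell_n(\theta_0),\qquad
 \Aff(h)=\int\sqrt{d\PP_h\,d\PP_0}=\E_0e^{L(h)/2}.
\]
The central estimate is $\Aff(h)\le Ce^{-c\psi_n(h)}$, where
\[
 \psi_n(h)=\min\bigl(\norm{h_\spat}^2,\ \norm{h_\spat}/\epsilon_n\bigr)+h_t^2.
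\]

\textbf{Determinants bound the affinity.}
Suppose that the log determinant of the covariance of some $N$-dimensional linear statistic changes by $N\delta$ between two parameter values. Jensen's inequality then gives $\Aff\le\cosh(\delta/2)^{-N/2}$. Nothing else about the two covariance matrices is needed.

\textbf{Three determinants.}
For the field on a regular grid with $k$ nodes per side and spacing of order $1/k$, Vandermonde's formula gives
\[
 \delta\approx\log(s/s_0)-pk\log(l/l_0),\qquad N=k^p.
\]
This can vanish for one value of $k$, but not for both $k=m$ and $k=2m$ unless $(s,l)=(s_0,l_0)$. The least eigenvalue of the grid covariance is at least $m^{-Cm}$, while local averages of the data reproduce that covariance up to a negative power of $n$. We may therefore take $m$ to be a small multiple of $b_n$, which explains the two logarithmic rates. For the full data vector, $N=n$ and $\delta\approx\log(t/t_0)$, which explains the third.

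\textbf{From separation to the limit theorem.}
In three dimensions, Sobolev's inequality bounds the supremum of a function by the $L^4$ norms of the function and its gradient. After taking expectations, only moments at a single parameter value remain. Applied to a weighted power of the likelihood ratio, it gives $\E_0e^{c\psi_n(\hh)}\le C$. Applied to the score, it shows that $\nabla L(h)\approx\Delta_n-J_nh$ uniformly on bounded sets. The theorem follows from these two facts.

Table~\ref{tab:compare} lists what each step replaces.

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{p{0.17\textwidth}p{0.40\textwidth}p{0.33\textwidth}}
\toprule
Step & \citet{qbl} & This paper\\
\midrule
Derivative bounds & Feature expansion and a matrix recursion, to third order & Fourier integral and the Hermite recurrence, to second order\\[3pt]
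Linear statistic & Taylor coefficients, recovered by Legendre regression with Voronoi weights & Local averages\\[3pt]
Separation & Triangular representation, successive integration, a Paley--Zygmund bound & Jensen's inequality and three determinants\\[3pt]
Tail bounds & Kolmogorov's criterion and three maximal inequalities & Sobolev's inequality\\[3pt]
Local expansion & Reduced likelihood, signal and noise blocks, third derivatives & The exact Hessian and Sobolev's inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and future work}\label{sec:disc}

The proof isolates what the theorem needs from the model. The coverage assumption is used once, to place polynomially many observations near each of $O(b_n^p)$ grid nodes. The formula for the kernel is used twice, through its spectral density in Lemma~\ref{lem:kernel} and through its matrix on a grid in Lemma~\ref{lem:grid}. Extending the theorem to another smooth kernel would mainly require analogues of these two lemmas.

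Like the original argument, ours finds the spatial information only up to constant factors, and does not decide for which designs $J_{n,\spat}$ converges. We have not revisited the corollaries of \citet{qbl} on the log scale, confidence intervals, and random designs.

\appendix

\section*{Appendices: Overview}

Appendix~\ref{app:lemmas} recalls three textbook facts and states seven lemmas. Appendix~\ref{app:main} deduces the theorems from them, and Appendix~\ref{app:proofs} proves the lemmas.

\section{Lemmas}\label{app:lemmas}

\subsection{Standard facts}

\textbf{Affinity.} The affinity of two laws is multiplicative over independent coordinates. It does not decrease when both laws are replaced by those of a statistic, by the conditional Cauchy--Schwarz inequality. The affinity of $N(0,1)$ and $N(0,e^y)$ is $\cosh(y/2)^{-1/2}$.

\textbf{Gaussian quadratic forms.} For symmetric $B$, put $q(B,x)=\frac12(x^\top Bx-\tr B)$. If $\xi$ is a standard normal vector, then $q(B,\xi)$ is centered, and its cumulant of order $r\ge2$ is $\frac12(r-1)!\tr B^r$. Since moments are polynomials in cumulants,
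\begin{equation}\label{eq:qf}
 |\tr B^r|\le\norm B_\op^{r-2}\norm B_\Fr^2
 \qquad\text{gives}\qquad \E\,q(B,\xi)^8\le C\norm B_\Fr^8.
\end{equation}

\textbf{Sobolev's inequality.} Let $\mathcal V\subset\R^3$ be a closed ball or cube, and let $G$ be Lipschitz on $\mathcal V$ with mean value $\bar G$. Then
\begin{equation}\label{eq:sob1}
 \sup_{\mathcal V}|G-\bar G|^4\le C_{\mathcal V}\int_{\mathcal V}\norm{\nabla G}^4,
\end{equation}
where $C_{\mathcal V}$ is unchanged by translating $\mathcal V$. This is H\"older's inequality applied to the estimate $|G(x)-\bar G|\le C_{\mathcal V}\int_{\mathcal V}\norm{x-y}^{-2}\norm{\nabla G(y)}\,dy$ \citep[Lemma 7.16]{gt}. A box $U$ whose sides are at least one is a union of unit cubes, so for Lipschitz $G$ on $U$,
\begin{equation}\label{eq:sob2}
 \sup_UG^4\le C\int_U\bigl(G^4+\norm{\nabla G}^4\bigr),
\end{equation}
with an absolute constant $C$.

\subsection{Auxiliary lemmas}

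We use the notation of Section~\ref{sec:outline}. In the lemmas, $\Theta$ is as in Assumption~\ref{ass:par}, but $\theta_0$ may be any point of $\Theta$. The sample size exceeds a threshold with the same dependence as $c$ and $C$. All estimates, including $O$ and $o$ terms, are uniform in $\theta,\theta_0\in\Theta$. We note that $x^2\ge\lambda x-\lambda^2/4$ implies
\begin{equation}\label{eq:psi}
 \psi_n(h)\ge\lambda\norm h-\lambda^2/2\qquad\text{for }0\le\lambda\le1/\epsilon_n.
\end{equation}

The first two lemmas are upper bounds, valid for any locations in $\mathcal X$.

\begin{lemma}[The kernel matrix]\label{lem:kernel}
At most $Cb_n^p$ eigenvalues of $R=R(l)$ exceed $1/n$, and
\[
 \pm\,\partial_l^kR\preceq Cb_n^k\,(R+n^{-1}I_n),\qquad k=1,2.
\]
\end{lemma}

For $i,j\in\{s,l,t\}$, define
\[
 B_i(h)=\Sigma_h^{-1/2}(\partial_{h_i}\Sigma_h)\Sigma_h^{-1/2},\qquad
 B_{ij}(h)=\Sigma_h^{-1/2}(\partial_{h_i}\partial_{h_j}\Sigma_h)\Sigma_h^{-1/2},
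\]
and $J_{ij}(h)=\frac12\tr(B_iB_j)$, so that $J(0)=J_n$. The vector $X_h=\Sigma_h^{-1/2}Y$ is standard normal under $\PP_h$. Differentiating the log likelihood gives
\begin{equation}\label{eq:derivs}
 \partial_{h_i}L=q(B_i,X_h),\qquad
 \partial_{h_i}\partial_{h_j}L=-J_{ij}(h)+q(B_{ij}-B_iB_j-B_jB_i,\,X_h).
\end{equation}

\begin{lemma}[Whitened derivatives]\label{lem:white}
For $h\in U_n$ and all $i,j$,
\[
 \norm{B_i}_\op\le C\epsilon_n,\qquad \norm{B_i}_\Fr\le C,\qquad \norm{B_{ij}}_\Fr\le C\epsilon_n.
\]
Moreover, $J(h)\preceq CI_3$ and \eqref{eq:block} holds.
\end{lemma}

The next three lemmas separate the laws. For a nonrandom $N\times n$ matrix $A$ of rank $N$, put
\[
 \delta(A)=\frac1N\log\frac{\det(A\Sigma_hA^\top)}{\det(A\Sigma_0A^\top)}.
\]

\begin{lemma}[Determinants bound the affinity]\label{lem:det}
With $\delta=\delta(A)$,
\[
 -\log\Aff(h)\ge\tfrac N2\log\cosh(\delta/2)\ge cN\min(\delta^2,|\delta|).
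\]
\end{lemma}

\begin{lemma}[Local averages on a grid]\label{lem:grid}
Let Assumption~\ref{ass:cov} hold, and put $m=\lfloor\kappa b_n/(16p)\rfloor$. For $k\in\{m,2m\}$, there is a $k^p\times n$ matrix $A_k$ of full row rank, not depending on the parameters, such that
\[
 \delta(A_k)=\log(s/s_0)-\{pk+O(1)\}\log(l/l_0)+O(n^{-\kappa/5}).
\]
\end{lemma}

\begin{lemma}[Separation]\label{lem:sep}
Under Assumption~\ref{ass:cov}, $\Aff(h)\le Ce^{-c\psi_n(h)}$ for all $h\in U_n$.
\end{lemma}

The last two lemmas are the global and local applications of Sobolev's inequality.

\begin{lemma}[An exponential moment of the MLE]\label{lem:tail}
Under Assumption~\ref{ass:cov}, $\E_0e^{c\psi_n(\hh)}\le C$.
\end{lemma}

\begin{lemma}[Linearity of the score]\label{lem:score}
If the ball $\{\norm h\le K\}$ is contained in $U_n$, then
\[
 \E_0\sup_{\norm h\le K}\norm{\nabla L(h)-\Delta_n+J_nh}^4\le C_K\epsilon_n^4.
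\]
\end{lemma}

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $\theta_0$ is interior, each fixed ball lies in $U_n$ for large $n$.

\textbf{Part (i).} By Lemma~\ref{lem:white}, only the lower bound remains. By Lemma~\ref{lem:sep} and \eqref{eq:psi} with $\lambda=1$, we can fix $K$ such that $\Aff(h)\le1/2$ whenever $\norm h=K$. For such $h$, Lemma~\ref{lem:score} and $\E_0\Delta_n=0$ give
\[
 \E_0L(h)=\int_0^1h^\top\E_0\nabla L(\tau h)\,d\tau=-\tfrac12h^\top J_nh+O(\epsilon_n).
\]
By Jensen's inequality,
\[
 \log2\le-\log\E_0e^{L(h)/2}\le-\tfrac12\E_0L(h)=\tfrac14h^\top J_nh+O(\epsilon_n),
\]
uniformly on $\norm h=K$. Hence $J_n\succeq K^{-2}I_3$ for large $n$.

\textbf{Part (iv) and exponential moments.} Lemma~\ref{lem:tail} and Markov's inequality give both tail bounds. Once $1/\epsilon_n\ge\lambda/c$, inequality \eqref{eq:psi} gives $\lambda\norm h\le c\psi_n(h)+\lambda^2/(2c)$. So the same lemma proves the first assertion of (v).

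\textbf{Part (ii).} By (iv), $\hh=O_\PP(1)$, which gives the three rates. On the event $\norm{\hh}<K$, the maximizer is interior to $U_n$, and so $\nabla L(\hh)=0$. Part (i), Lemma~\ref{lem:score}, and Markov's inequality give, for every $x>0$ and large $n$,
\[
 \PP_0\bigl\{\norm{\hh-J_n^{-1}\Delta_n}>x\epsilon_n\bigr\}\le\PP_0\{\norm{\hh}\ge K\}+C_Kx^{-4}.
\]
Choosing first $K$ and then $x$ large proves the expansion.

\textbf{Parts (iii) and (v).} Put $\widetilde M_n=M_nD_n^{-1}$. Then $\widetilde M_n^\top\widetilde M_n=J_n$, so these matrices are bounded. Every subsequence thus has a further subsequence along which $\widetilde M_n\to M$ and $J_n\to J_*=M^\top M$. It suffices to prove the asserted limits along such a subsequence. By (i), $M$ is invertible.

For $v\in\R^3$, we have $v^\top\Delta_n=q(\sum_iv_iB_i(0),X_0)$. Its mean is zero and its variance is $v^\top J_nv\to v^\top J_*v$. Its cumulant of order $r\ge3$ is at most $C_{r,v}\epsilon_n^{r-2}$ in absolute value, by \eqref{eq:qf} and Lemma~\ref{lem:white}. The method of moments and the Cram\'er--Wold device give $\Delta_n\Rightarrow N_3(0,J_*)$. By (ii),
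\[
 \hh\Rightarrow N_3(0,J_*^{-1}),\qquad
 M_n(\thn-\theta_0)=\widetilde M_n\hh\Rightarrow N_3(0,MJ_*^{-1}M^\top)=N_3(0,I_3).
\]
Since $[J_*^{-1}]_{tt}=2t_0^2$ by \eqref{eq:block}, this proves (iii).

The exponential moment bound makes $f(\hh)$ and $f(\widetilde M_n\hh)$ bounded in $L^2$ for large $n$. Their expectations therefore converge to $\E f(J_*^{-1/2}Z)$ and $\E f(Z)$. Finally, $\E f(J_n^{-1/2}Z)\to\E f(J_*^{-1/2}Z)$ by dominated convergence. This proves (v).
\end{proof}

\subsection{Proof of Remark~\ref{rem:unif}}

\begin{proof}
The lemmas are uniform in $\theta_0\in\Theta$, and hence so is (iv). Elsewhere, interiority served only to put a fixed ball inside $U_n$. The proof therefore applies along any sequence of true values in a compact subset of the interior; in the last step, choose the subsequence so that these values also converge. This gives uniformity on such subsets. The matrix $J_n$ does not depend on $\Theta$, so applying (i) to a slightly larger box makes it uniform on $\Theta$.
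\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
As in \citet{qbl}, we use Le Cam's two-point method. The $h_j$-derivative of the density of $\PP_h$ has $L^1$ norm $\E_h|\partial_{h_j}L(h)|\le J_{jj}(h)^{1/2}\le C$, by Lemma~\ref{lem:white}. For a small fixed $a$, the laws $\PP_0$ and $\PP_{ae_j}$ are thus within $1/2$ in total variation. No estimate of $h_j$ is at distance less than $a/2$ from both $0$ and $a$. So the two error probabilities sum to at least $1/2$, and both lower bounds follow. The upper bound follows by integrating Theorem~\ref{thm:main}(iv), which is uniform on $\Theta$.
\end{proof}

\section{Proofs of the lemmas in Appendix~\ref{app:lemmas}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:kernel}}

\begin{proof}
\textbf{Fourier representation.} For a unit vector $u\in\R^n$,
\[
 u^\top Ru=\int_{\R^p}\Bigl|\sum_ju_je^{\mathrm i\omega^\top x_j}\Bigr|^2f_l(\omega)\,d\omega,\qquad
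 f_l(\omega)=(2\pi)^{-p/2}l^pe^{-l^2\norm\omega^2/2}.
\]
Here $|\partial_l^kf_l(\omega)|\le C(1+l^2\norm\omega^2)^kf_l(\omega)$ for $k=1,2$. Let $W\sim N_p(0,I_p)$, and put $\nu=1+\norm W^2$ and $g=\sum_ju_je^{\mathrm iW^\top x_j/l}$. Since $W/l$ has density $f_l$,
\begin{equation}\label{eq:fourier}
 u^\top Ru=\E|g|^2,\qquad |u^\top(\partial_l^kR)u|\le C\,\E\,\nu^k|g|^2.
\end{equation}

\textbf{Truncation.} Let $d=\lceil3b_n\rceil$, so that $d!=n^{3+o(1)}$ and $C^d=n^{o(1)}$. Let $P$ be the Taylor polynomial of $g$ in $W$ of degree $d-1$. The corresponding remainder of $e^{\mathrm iy}$ is at most $|y|^d/d!$, and $\sum_j|u_j|\le\sqrt n$. Hence $|g-P|\le\sqrt n\,(C\norm W)^d/d!$. Using $\E\nu^r\le4^rr!\,\E e^{\nu/4}\le C4^rr!$ with $r=d+2$, we obtain
\begin{equation}\label{eq:trunc}
 \E\,\nu^2|g-P|^2\le nC^d/d!\le1/n.
\end{equation}
The polynomial $P$ is zero if $\sum_ju_jx_j^\alpha=0$ for all monomials $x^\alpha$ of degree less than $d$. These are at most $d^p$ linear conditions on $u$. Under them, $u^\top Ru\le1/n$ by \eqref{eq:fourier} and \eqref{eq:trunc}. The min--max principle gives the eigenvalue count.

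\textbf{Derivatives.} The orthonormal Hermite polynomials $\mathsf H_\alpha$ in $W$ satisfy
\[
 W_j\mathsf H_\alpha=\sqrt{\alpha_j+1}\,\mathsf H_{\alpha+e_j}+\sqrt{\alpha_j}\,\mathsf H_{\alpha-e_j}.
\]
On polynomials of degree at most $d$, multiplication by $W_j$ is therefore a sum of two weighted shifts, and has $L^2$ operator norm at most $2\sqrt{d+1}$. As $\nu^k$ is a sum of $(p+1)^k$ squared monomials of degree at most $k$, it follows that $\E\nu^k|P|^2\le Cd^k\E|P|^2$ for $k=1,2$. Two applications of \eqref{eq:trunc} give
\[
 \E\,\nu^k|g|^2\le Cd^k\,\E|P|^2+2/n\le Cd^k\bigl(\E|g|^2+1/n\bigr).
\]
By \eqref{eq:fourier}, this is the second assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:white}}

\begin{proof}
Let $T=\Sigma_h^{-1/2}(R+n^{-1}I_n)\Sigma_h^{-1/2}$. Its eigenvalues are $(\mu+1/n)/(s\mu+t)$, where $\mu$ runs over those of $R$. All are at most $C$, and by Lemma~\ref{lem:kernel} all but $Cb_n^p$ are at most $C/n$. Thus
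\[
 \norm T_\op\le C,\qquad \tr T\le C\epsilon_n^{-2},\qquad \norm T_\Fr\le C\epsilon_n^{-1}.
\]
Since $\partial_{h_s}=\epsilon_n\partial_s$ and $\partial_{h_l}=\epsilon_nb_n^{-1}\partial_l$, the same lemma gives
\[
 \pm B_i\preceq C\epsilon_nT,\qquad \pm B_{ij}\preceq C\epsilon_n^2T,\qquad i,j\in\{s,l\}.
\]
If $\pm A\preceq B$, then $\norm A_\op\le\norm B_\op$ and $\norm B_\Fr^2-\norm A_\Fr^2=\tr\{(B-A)(B+A)\}\ge0$. This proves the three bounds for spatial indices. For the nugget, they follow from $0\preceq B_t=n^{-1/2}\Sigma_h^{-1}\preceq Cn^{-1/2}I_n$ and $B_{it}=0$. The Frobenius bounds imply $J(h)\preceq CI_3$.

For $i\in\{s,l\}$, positivity of $B_t$ gives $|J_{it}(h)|\le C\epsilon_n\tr(TB_t)\le C\epsilon_n^{-1}n^{-1/2}\to0$. Finally, the eigenvalue count gives $J_{tt}(h)=\frac1{2n}\sum_\mu(s\mu+t)^{-2}=(2t^2)^{-1}+o(1)$. Taking $h=0$ proves \eqref{eq:block}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:det}}

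\begin{proof}
Diagonalize $A\Sigma_0A^\top$ and $A\Sigma_hA^\top$ simultaneously. This gives an invertible linear image of $AY$ with independent coordinates under both laws. Their variances are $1$ under $\PP_0$ and $e^{y_1},\dots,e^{y_N}$ under $\PP_h$, where $\sum_iy_i=N\delta$. Since $\log\cosh$ is convex,
\[
 -\log\Aff(h)\ge\frac12\sum_{i=1}^N\log\cosh(y_i/2)\ge\frac N2\log\cosh(\delta/2).
\]
The last claim holds because $\log\cosh y$ is positive for $y\ne0$, is asymptotic to $y^2/2$ at zero, and is asymptotic to $|y|$ at infinity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grid}}

\begin{proof}
After a rigid motion, which does not change $\Sigma(\theta)$, we may take $Q=[0,\varrho]^p$. Let $\eta=\varrho/(2m)$, and consider the grid $\eta\{0,\dots,k-1\}^p\subset Q$.

\textbf{The field on the grid.} The covariance of $F$ at the nodes is $s\Gamma^{\otimes p}$, where
\[
 \Gamma=\bigl[e^{-a(i-j)^2/2}\bigr]_{0\le i,j<k},\qquad a=\eta^2/l^2\asymp m^{-2}.
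\]
Expanding the square gives $\Gamma=EVE$. Here $E=\diag(e^{-ai^2/2})$, and $V=[z_i^{\,j}]$ is the Vandermonde matrix with nodes $z_i=e^{ai}$. Consequently,
\begin{equation}\label{eq:det}
 \det\Gamma=\prod_je^{-aj^2}\prod_{i<j}(e^{aj}-e^{ai})=\prod_{i<j}\bigl(1-e^{-a(j-i)}\bigr).
\end{equation}

The same factorization bounds the inverse. For large $n$, the $z_i$ lie in $[1,2]$ and are at least $a$ apart. Column $i$ of $V^{-1}$ lists the coefficients of the Lagrange polynomial $\prod_{j\ne i}(z-z_j)/(z_i-z_j)$, whose absolute values sum to at most $(3/a)^{k-1}$. Also $\norm{E^{-1}}_\op\le C$. Hence $\norm{\Gamma^{-1}}_\op\le Ck(3/a)^{k-1}\le(Cm^2)^{2m}$. Since $4pm\log m\sim(\kappa/4)\log n$,
\begin{equation}\label{eq:least}
 \lambda_{\min}(s\Gamma^{\otimes p})\ge s_-(Cm^2)^{-2mp}=n^{-\kappa/4+o(1)}.
\end{equation}

\textbf{Local averages.} Put $r=n^{-\kappa/2}$, so that $4r<\eta$ for large $n$. For each node $x$, the segment from $x$ to $x+re_1$ lies in $Q$. It is therefore covered by the balls of radius $C_Qr^2$ about the observation locations. At least $1/(2C_Qr)$ of these balls must meet it, and their centers are within $2r$ of $x$.

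Let the row of $A_k$ indexed by $x$ take the average of all observations within $2r$ of $x$. The rows have disjoint nonempty supports. So $A_k$ has full row rank, and $A_kA_k^\top$ is diagonal with entries at most $2C_Qr$. The kernel is Lipschitz, uniformly over $\Theta$, so every entry of $A_k\Sigma(\theta)A_k^\top-s\Gamma^{\otimes p}$ is $O(r)$. The operator norm of this difference is at most $Ck^pr=n^{-\kappa/2+o(1)}$. By \eqref{eq:least}, for large $n$,
\[
 (1-n^{-\kappa/5})\,s\Gamma^{\otimes p}\preceq A_k\Sigma(\theta)A_k^\top\preceq(1+n^{-\kappa/5})\,s\Gamma^{\otimes p}.
\]

\textbf{The determinant.} Since $\det(\Gamma^{\otimes p})=(\det\Gamma)^{pk^{p-1}}$, the last display and \eqref{eq:det} give
\[
 \frac1{k^p}\log\det\bigl(A_k\Sigma(\theta)A_k^\top\bigr)
 =\log s+\frac pk\sum_{i<j}\log\bigl(1-e^{-a(j-i)}\bigr)+O(n^{-\kappa/5}).
\]
With $y=a(j-i)=O(1/m)$, the derivative of a summand with respect to $\log l$ is $-2y/(e^y-1)=-2+O(1/m)$. There are $k(k-1)/2$ summands, so the middle term has derivative $-pk+O(1)$. Subtract the same identity at $\theta_0$ and apply the mean value theorem to the middle term.
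\end{proof}

\subsection{Proof of Lemma~\ref{lem:sep}}

\begin{proof}
\textbf{Variance and lengthscale.} Put $u=\log(s/s_0)$, $v=\log(l/l_0)$, and $\delta_*=\max\{|\delta(A_m)|,|\delta(A_{2m})|\}$. Subtracting the two identities of Lemma~\ref{lem:grid} gives $m|v|\le C(\delta_*+n^{-\kappa/5})$. Either identity then gives the same bound for $|u|$. By compactness of $\Theta$ and $m\asymp b_n$,
\[
 \epsilon_n\norm{h_\spat}\le|s-s_0|+b_n|l-l_0|\le C(|u|+m|v|)\le C(\delta_*+n^{-\kappa/5}).
\]
If $\norm{h_\spat}\ge1$, it follows that $\delta_*\ge c\epsilon_n\norm{h_\spat}$, because $n^{-\kappa/5}=o(\epsilon_n)$. Both matrices have at least $m^p\ge c\epsilon_n^{-2}$ rows, so Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:sep1}
 -\log\Aff(h)\ge c\min\bigl(\norm{h_\spat}^2,\norm{h_\spat}/\epsilon_n\bigr)\qquad\text{if }\norm{h_\spat}\ge1.
\end{equation}

\textbf{Nugget.} Every eigenvalue $\mu$ of $R$ is at most $\tr R=n$. By the count in Lemma~\ref{lem:kernel},
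\[
 \frac1n\log\det\Sigma(\theta)=\log t+\frac1n\sum_\mu\log(1+s\mu/t)=\log t+O\Bigl(\frac{b_n^p\log n}n\Bigr).
\]
Thus $\delta(I_n)=\log(t/t_0)+o(n^{-1/2})$, and $|\delta(I_n)|\ge c|h_t|/\sqrt n$ when $|h_t|\ge1$. Since $|h_t|/\sqrt n\le t_+$, Lemma~\ref{lem:det} with $A=I_n$ gives
\begin{equation}\label{eq:sep2}
 -\log\Aff(h)\ge ch_t^2\qquad\text{if }|h_t|\ge1.
\end{equation}

As $\Aff(h)\le1$, both \eqref{eq:sep1} and \eqref{eq:sep2} hold for every $h\in U_n$ once $c$ is subtracted from their right sides. Averaging the two proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
Write Lemma~\ref{lem:sep} as $\Aff(h)\le Ce^{-4\gamma\psi_n(h)}$, and define $G>0$ on $U_n$ by
\[
 G(h)^4=\exp\bigl\{\gamma\psi_n(h)+\tfrac34L(h)\bigr\}.
\]
The function $\psi_n$ is Lipschitz on $U_n$, with $\norm{\nabla\psi_n(h)}\le2\norm h$ almost everywhere. Hence $G^4+\norm{\nabla G}^4\le CG^4w$, where $w(h)=1+\norm h^4+\norm{\nabla L(h)}^4$. The sides of $U_n$ exceed one for large $n$, and $L(\hh)\ge L(0)=0$. So \eqref{eq:sob2} gives
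\begin{equation}\label{eq:pathwise}
 e^{\gamma\psi_n(\hh)}\le G(\hh)^4\le C\int_{U_n}e^{\gamma\psi_n(h)}e^{3L(h)/4}w(h)\,dh.
\end{equation}
Fix $h$. By \eqref{eq:derivs}, \eqref{eq:qf}, and Lemma~\ref{lem:white}, we have $\E_h\norm{\nabla L(h)}^8\le C$. Since $e^{L(h)}=d\PP_h/d\PP_0$, the Cauchy--Schwarz inequality gives
\[
 \E_0\bigl[e^{L(h)/4}\cdot e^{L(h)/2}w(h)\bigr]\le\Aff(h)^{1/2}\bigl\{\E_hw(h)^2\bigr\}^{1/2}\le C(1+\norm h^4)e^{-2\gamma\psi_n(h)}.
\]
Take expectations in \eqref{eq:pathwise}, and use Tonelli's theorem and \eqref{eq:psi} with $\lambda=1$:
\[
 \E_0e^{\gamma\psi_n(\hh)}\le C\int_{\R^3}(1+\norm h^4)e^{-\gamma\norm h}\,dh\le C.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}

\begin{proof}
The function $\nabla L(h)-\Delta_n+J_nh$ vanishes at zero and has derivative $\nabla^2L(h)+J_n$. By \eqref{eq:sob1}, applied to each coordinate, it suffices to prove
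\begin{equation}\label{eq:hess}
 \E_0\norm{\nabla^2L(h)+J_n}_\Fr^4\le C_K\epsilon_n^4\qquad\text{for each }\norm h\le K.
\end{equation}
By \eqref{eq:derivs}, entry $(i,j)$ of this matrix is
\[
 \{J_{ij}(0)-J_{ij}(h)\}+q(S,X_h),\qquad S=B_{ij}-B_iB_j-B_jB_i.
\]
Lemma~\ref{lem:white} and $\norm{B_iB_j}_\Fr\le\norm{B_i}_\op\norm{B_j}_\Fr$ give $\norm S_\Fr\le C\epsilon_n$. They also give
\[
 \partial_{h_k}J_{ij}=\tfrac12\tr\bigl(B_{ik}B_j+B_iB_{jk}-B_kB_iB_j-B_iB_kB_j\bigr)=O(\epsilon_n),
\]
so $|J_{ij}(0)-J_{ij}(h)|\le CK\epsilon_n$.

It remains to bound $q(S,X_h)$ under $\PP_0$. For $0\le\tau\le1$, put $\Phi_\tau=\Sigma_0^{1/2}\Sigma_{\tau h}^{-1/2}$ and $\Omega_\tau=\Phi_\tau\Phi_\tau^\top=\Sigma_0^{1/2}\Sigma_{\tau h}^{-1}\Sigma_0^{1/2}$. Then $\Omega_0=I_n$ and $\partial_\tau\Omega_\tau=-\Phi_\tau\{\sum_kh_kB_k(\tau h)\}\Phi_\tau^\top$, so
\[
 \norm{\partial_\tau\Omega_\tau}_\Fr\le CK\norm{\Omega_\tau}_\op\le CK\bigl(1+\norm{\Omega_\tau-I_n}_\Fr\bigr).
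\]
Gr\"onwall's inequality gives $\norm{\Omega_1-I_n}_\Fr\le e^{CK}$. Write $\Phi=\Phi_1$. The matrices $\Phi^\top\Phi$ and $\Omega_1$ have the same eigenvalues, so $\norm{\Phi^\top\Phi-I_n}_\Fr\le C_K$ and $\norm\Phi_\op\le C_K$. Since $X_h=\Phi^\top X_0$,
\[
 q(S,X_h)=q(\Phi S\Phi^\top,X_0)+\tfrac12\tr\{S(\Phi^\top\Phi-I_n)\}.
\]
By \eqref{eq:qf}, the $L^4(\PP_0)$ norm of the right side is at most $C_K\norm S_\Fr\le C_K\epsilon_n$. This proves \eqref{eq:hess}.
\end{proof}

\end{document}
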